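# Exact estimation of S-shaped production functions: A finite problem with two inputs and an undecidable one with thirteen

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether two textbook axioms, convex input isoquants and an S-shaped response to scale, can be imposed exactly on a finite sample without homotheticity. Each axiom alone reduces to finitely many Afriat-type inequalities. We show that together they reduce to a finite system if and only if there are at most two inputs. With two inputs this gives a least squares estimator that satisfies both axioms everywhere. With three inputs, there are ten input vectors whose possible fitted values cannot be described by any finite system built from polynomials, exponentials and logarithms. With thirteen inputs, there is a fixed sample for which no algorithm can decide whether one further firm is consistent with the axioms. The same representation and impossibility results hold for the Regular Ultra Passum law along rays. For that law we also approximate the minimum extrapolation frontier by polynomially many linear programs, for any fixed number of inputs.

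## 1 Introduction

Could a given set of firms have been generated by the production function of the textbooks? That function has convex isoquants, and its returns to scale are first increasing and then decreasing. An exact least squares or envelopment estimator based on these axioms must be able to answer this question, because it must recognize a perfect fit.

The standard approach is a representation theorem. Afriat (1972) and Varian (1984) replace an unknown concave function by finitely many numbers subject to finitely many inequalities. Data envelopment analysis (DEA; Banker, Charnes and Cooper, 1984) and convex nonparametric least squares (Kuosmanen, 2008) rest on this reduction. Concavity, however, excludes the rising marginal products associated with specialization.

Yagi, Chen, Johnson and Morita (2019) therefore proposed a model with convex non-homothetic isoquants and S-shaped rays. It lets the most productive scale size depend on the input mix. They estimate isoquants and rays in separate steps and report that the two estimates can disagree. They remove this *gap* by deleting rays or isoquants, or by imposing homotheticity.

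This paper determines when the model has a representation theorem. The answer depends on the number of inputs $d$.

1. For $d=2$ there is a finite system, and hence a least squares estimator with no gap (Theorem 1).
2. For $d\ge3$ there is none, even for a fixed design of ten firms (Theorem 2). This excludes every exact reformulation as a linear, semidefinite, polynomial or exponential program, with or without binary variables.
3. For $d\ge13$ no exact algorithm of any kind exists. It is undecidable whether a sample fits the axioms, whether its least squares residual is zero, and whether a given firm is efficient (Theorem 3).
4. Under the Regular Ultra Passum (RUP) law, both axioms can still be imposed exactly in every dimension if a small tolerance is allowed in the fit (Theorem 4).

Earlier exact methods treat one axiom at a time. Feng et al. (2022) compute the S-shaped least squares estimator for one input. Mukherjee et al. (2024) give a mixed-integer program for convex isoquants with no scale law. Olesen and Ruggiero (2014) combine the axioms under homotheticity, while Li et al. (2025) and Kuosmanen et al. (2026) accommodate non-concave scale effects by relaxing convexity. In revealed preference theory, Brown and Matzkin (1996) derived finite tests by quantifier elimination, which we also use. Some tests are known to be computationally hard (Echenique, 2014). In the present model an exact test need not exist.

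The proofs borrow from two other literatures. The axioms impose convexity separately in input mix and in scale, as in the biconvexity of Aumann and Hart (1986). The cycle used for Theorem 2 is of the kind found in their work. Finite descriptions of related hulls are known in special cases (Matoušek and Plecháč, 1998; Angulo, Faraco and García-Gutiérrez, 2018; Meroni and Raiţă, 2025). Theorem 3 uses the subgroup of Mihailova (1958) and the classical ping-pong argument. It also uses the device of squaring a matrix representation, familiar from probabilistic automata (Blondel and Canterini, 2003). The new step is to make finitely many isoquants carry out arbitrary products of these matrices.

Section 2 sets out the model, and Section 3 describes two estimators. Section 4 states the theorems, and Section 5 concludes. Proofs are in the Appendix.

## 2 Model framework

Inputs are vectors $x\in\mathbb R^d_{++}$, and output is $g(x)>0$.

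**Assumption 1.** The function $g$ is nondecreasing in each input. For every $x$, the map $\alpha\mapsto g(\alpha x)$ is continuous and strictly increasing, and tends to $0$ as $\alpha\to0$.

**Definition 1.** The function $g$ has *convex isoquants* if $V(y)=\{x:g(x)\ge y\}$ is convex for every $y$.

**Definition 2.** The function $g$ is *S-shaped* if for every $x$ there is $\alpha^*\in[0,\infty]$ such that $g(\alpha x)$ is convex for $\alpha\le\alpha^*$ and concave for $\alpha\ge\alpha^*$. It obeys the *RUP law* if $\log g(\alpha x)$ is concave in $\log\alpha$ for every $x$.

Thus the RUP law says that the elasticity of scale does not increase along rays. We do not treat the stronger coordinatewise version of Førsund and Hjalmarsson (2004).

Fix either scale law. Let $\mathcal G$ be the class of functions that satisfy this law and Assumption 1 and have convex isoquants. Every statement below applies to both laws unless one is named.

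Let $\mathcal G^\circ\subset\mathcal G$ consist of the infinitely differentiable members with positive, bounded marginal products that satisfy the law strictly. For the S-shape, this means that the second derivative along each ray is positive before a single inflection point and negative after it, as in Yagi et al. (2019). For the RUP law, it means that the elasticity has negative derivative along rays and crosses one.

It is convenient to invert $g$ along rays. If $y$ is a value of $g\in\mathcal G$, define $r(x,y)$ by $g(r(x,y)x)=y$, and put $D(x,y)=1/r(x,y)$. Convexity of $V(y)$ makes $D(\cdot,y)$ concave. It is also positive and homogeneous of degree one. We call any function with these three properties a *distance function*. Distance functions are superadditive and hence nondecreasing.

Conversely, suppose that each $1/r(\cdot,y)$ is a distance function and each $r(x,\cdot)$ is an increasing homeomorphism of $(0,\infty)$. Then $r(x,g(x))=1$ defines a function $g$ that satisfies Assumption 1 and has convex isoquants. It is S-shaped exactly when each $r(x,\cdot)$ is concave and then convex. It obeys the RUP law exactly when $\log r$ is convex in $\log y$.

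**Definition 3.** To *interpolate* two points is to join them by an affine function under the S-shape law, and by a power function under the RUP law.

Interpolating $r(x,\cdot)$ between two output levels produces weighted harmonic or geometric means of two distance functions. These means are again distance functions, so interpolation preserves convex isoquants.

We next make precise what counts as a representation theorem.

**Definition 4.** A subset of $\mathbb R^n$ is *finitely represented* if it is the projection of a set defined by a finite Boolean combination of polynomial equations and inequalities in finitely many variables and their exponentials. The representation is *algebraic* if no exponentials occur.

Auxiliary variables, binary variables, logarithms and real powers are all covered. We use two classical results.

**(T)** A set defined from polynomial inequalities by logical connectives and real quantifiers has an algebraic representation. For rational coefficients, one can compute this representation, decide whether the set is empty, and compute a point of it if it is not (Tarski, 1951).

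**(W)** A set defined in the same way from polynomials and the exponential function is finitely represented. If it lies in $\mathbb R$, it is a finite union of points and intervals (Wilkie, 1996).

## 3 Estimation algorithms

### 3.1 Framework

Given observations $\{X_j,y_j\}_{j=1}^n$, the set of possible fitted values is
$$\mathcal Y(X)=\{(g(X_1),\dots,g(X_n)):g\in\mathcal G\}.$$
The sample is *rationalizable* if $(y_1,\dots,y_n)\in\mathcal Y(X)$. Its *least squares value* is $\inf_{g\in\mathcal G}\sum_j(y_j-g(X_j))^2$.

A function $g$ *envelops* the sample if $g(X_j)\ge y_j$ for all $j$. Firm $j$ is *efficient* if $g(X_j)=y_j$ for some enveloping $g\in\mathcal G$.

### 3.2 Sector estimation with two inputs

Parametrize the input mix by $x=(\theta,1-\theta)$. Consider levels $0<y^{(1)}<\dots<y^{(I)}$ and functions $D_i(\theta)=1/r_i(\theta)$ on $(0,1)$. Call this system *admissible* if each $D_i$ is positive and concave, $r_1<\dots<r_I$, and the following holds at every $\theta$.

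- Under the S-shape law, with $r_0=y^{(0)}=0$, the slopes
$$\sigma_i=\frac{r_i-r_{i-1}}{y^{(i)}-y^{(i-1)}}$$
satisfy $\sigma_1\ge\dots\ge\sigma_k\le\dots\le\sigma_I$ for some $k$, which may depend on $\theta$.
- Under the RUP law, $\log r_i$ is convex in $\log y^{(i)}$.

A *sector system* is a system for which $(0,1)$ splits into finitely many intervals, called sectors, of the following form. In the first sector all $D_i$ are proportional to $\theta$, and in the last they are proportional to $1-\theta$. In each other sector, $D_1$, $D_I$ and possibly some other $D_i$ are affine, so their isoquants are straight. Each remaining $r_i$ is interpolated between the nearest straight levels below and above it.

The *sector estimator* minimizes $\sum_j(y_j-\hat y_j)^2$ over admissible sector systems with at most $n$ levels and $4n^3$ sectors. Each $X_j$ is required to lie on one of the system's isoquants, and $\hat y_j$ is the level of that isoquant.

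### 3.3 Envelopment with any number of inputs

Under the RUP law, $\mathcal G$ is closed under pointwise minima. The natural DEA frontier is therefore the infimum of all enveloping members. Algorithm 1 approximates it.

Suppose that all observed inputs and outputs lie in $[1/R,R]$, with $R\ge2$ and $y_{\min}<y_{\max}$. Fix $\varepsilon\in(0,1)$.

**Algorithm 1.**

1. *Initialization.* Put $I=\lceil\varepsilon^{-1}\log(y_{\max}/y_{\min})\rceil$ and $\delta=\varepsilon/(4I^2)$. Take geometrically spaced levels $y_{\min}=y^{(0)}<\dots<y^{(I)}=y_{\max}$. Let $\Theta$ contain the $X_j$ and all vectors with coordinates in $\{1,e^\delta,e^{2\delta},\dots\}\cap[1,R^2]$. For $\theta\in\Theta$ set
$$u_i(\theta)=\max_{j:\,y_j\ge y^{(i)}}\ \min_k\ \theta_k/X_{jk}.$$

2. *Iteration.* For the current $u_i$, write
$$U_i(x)=\max\Big\{\sum_{\theta\in\Theta}c_\theta u_i(\theta):\ c\ge0,\ \sum_{\theta\in\Theta} c_\theta\theta\le x\Big\}.$$
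As long as some pair $(i,\theta)$ satisfies
$$e^\delta u_i(\theta)\le\max\Big\{U_i(\theta),\ u_{i+1}(\theta),\ \sqrt{u_{i-1}(\theta)u_{i+1}(\theta)}\Big\},$$
multiply that $u_i(\theta)$ by $e^\delta$. Omit terms with an index outside $0,\dots,I$.

3. *Return.* Let $(Tx)_k=\min(x_k,R^2\min_lx_l)$ and
$$\hat D_i(x)=e^{4\delta(I^2-i^2)}\,U_i(Tx).$$
Interpolate $r(x,y^{(i)})=1/\hat D_i(x)$. Continue $r$ proportionally to $y^\beta$ below $y_{\min}$ and to $y^{1/\beta}$ above $y_{\max}$, with the small $\beta>0$ given in Appendix B.4. Return the corresponding function $\hat g$.

## 4 Theoretical properties

### 4.1 Two inputs

**Theorem 1.** *Let $d=2$. A vector belongs to $\mathcal Y(X)$ if and only if it is the vector of fitted values of an admissible sector system with at most $n$ levels and $4n^3$ sectors. Consequently $\{(X,y):y\in\mathcal Y(X)\}$ is finitely represented.*

*Under the S-shape law the representation is algebraic and computable. For rational data one can then decide rationalizability, compute the least squares value exactly, and compute a minimizer in $\mathcal G$ whenever one exists.*

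The inflection point may vary freely with the input mix. We make no claim that the resulting program is fast.

### 4.2 Three or more inputs

**Theorem 2.** *Let $d\ge3$. There are ten input vectors for which neither $\mathcal Y(X)$ nor its closure is finitely represented. The same holds if $\mathcal G$ is replaced by any class between $\mathcal G^\circ$ and $\mathcal G$.*

Intuitively, convexity of one isoquant makes a new input vector feasible. The scale law passes this information to a neighboring isoquant, which passes it back at another input mix. With three inputs this exchange can yield a new binding restriction in every round. The design is fixed, so letting the size of the system depend on the inputs does not help.

### 4.3 Thirteen or more inputs

**Theorem 3.** *Let $d\ge13$. There are a finite rational sample $\mathcal S$, a firm $(X_*,y_*)\in\mathcal S$, a function $g_0\in\mathcal G$, and a computable sequence of rational observations $o_1,o_2,\dots$ such that for each $k$ exactly one of the following holds.*

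1. *The function $g_0$ fits $\mathcal S\cup\{o_k\}$ exactly, and the least squares value is zero even over $\mathcal G^\circ$.*
2. *The sample $\mathcal S\cup\{o_k\}$ has positive least squares value, and the firm $(X_*,y_*)$ is not efficient in it.*

*No algorithm decides, given $k$, which alternative holds.*

The proof studies the tangent cones of finitely many isoquants along a common ray. The scale law forces each cone to contain the intersection of its two neighbors. The sample $\mathcal S$ plants flat directions in the isoquants, and these turn the inclusions into invariance under a group of matrices. The additional firm encodes a word in a group with unsolvable word problem.

Under homotheticity none of this occurs. If $g=F\circ H$ for a distance function $H$, the unknown aggregates $H(X_j)$ obey finitely many inequalities (Varian, 1984), and the scale law becomes a one-input condition on $F$.

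### 4.4 Approximation

**Theorem 4.** *Under the RUP law, Algorithm 1 returns $\hat g\in\mathcal G$ with $\hat g(X_j)\ge\max(e^{-\varepsilon}y_j,\,y_{\min})$ for all $j$. Every enveloping $g\in\mathcal G$ satisfies*
$$\min\{\hat g(x),y_{\max}\}\le g(e^\varepsilon x)\qquad\text{whenever }\hat g(x)\ge y_{\min}.$$
*For fixed $d$, the number and dimensions of the linear programs solved are polynomial in $n$, $\log R$ and $1/\varepsilon$.*

The algorithm also applies to noisy data. Suppose that pilot estimates $\tilde y_j$ are within a factor $e^\tau$ of $g(X_j)$, where $g\in\mathcal G$ is the true function. Run it with outputs $e^{-\tau}\tilde y_j$. The result satisfies both axioms everywhere, and $\min\{\hat g(X_j),y_{\max}\}$ lies between $e^{-2\tau-\varepsilon}g(X_j)$ and $g(e^\varepsilon X_j)$.

## 5 Conclusion

Convex isoquants and an S-shaped scale law have a joint representation theorem for capital and labor, and lose it when a third input is added. With thirteen inputs, consistency with the axioms is undecidable. These negative results concern exact solutions on worst-case samples. They imply that a general-purpose estimator must accept a tolerance, as Algorithm 1 does, or add structure such as homotheticity.

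We leave open whether rationalizability is decidable for $3\le d\le12$, and how fast the two-input problem can be solved.

# Appendix

Appendix A contains three lemmas used for Theorems 2 and 3. Appendix B proves the four theorems.

## A Auxiliary results

Let $\overline{\mathcal G}$ be the set of pointwise lower limits of sequences in $\mathcal G$, with the value $\infty$ allowed. Its members are nondecreasing and have convex sets $V(y)$. A sample with least squares value zero is fitted exactly by a member of $\overline{\mathcal G}$.

**Lemma 1.** *Let $g\in\overline{\mathcal G}$, $0<\alpha<\beta$ and $0<y<y'$, with $g(\alpha x)\ge y$ and $g(\beta x)\ge y'$. Under the S-shape law, assume also that $y/\alpha\ge y'/\beta$. Then on $[\alpha,\beta]$ the function $t\mapsto g(tx)$ is at least the interpolant $c(t)$ of $(\alpha,y)$ and $(\beta,y')$.*

*Proof.* First let $g\in\mathcal G$. Under the RUP law the claim is the definition. Under the S-shape law, $c$ has a nonnegative intercept. So $f(t)=g(tx)-c(t)$ satisfies $f(0+)\le0$, $f(\alpha)\ge0$ and $f(\beta)\ge0$. If $\alpha^*\le\alpha$, use concavity. Otherwise convexity makes $f$ nondecreasing from $\alpha$ to $\alpha^*$, and concavity covers any remaining part of $[\alpha,\beta]$.

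For a lower limit, apply this to the late terms of the sequence with $(1-\epsilon)y$ and $(1-\epsilon)y'$, and let $\epsilon\to0$. ∎

Write $\ell(x)=\sum_kx_k$. For $I\ge2$ and $0\le i\le I$, define reference radii and outputs by
$$\rho_i=\frac1{I+1-i},\quad y^{(i)}=1+\rho_i\quad\text{(S-shape)},\qquad\qquad \rho_i=y^{(i)}=2^i\quad\text{(RUP)}.$$
For $g\in\overline{\mathcal G}$ let
$$K_i=\{(v,a)\in\mathbb R^d_{++}\times(0,\infty):\ g(\rho_iv/a)\ge y^{(i)}\}.$$
This is a convex cone, and it is closed under lowering $a$ within $(0,\infty)$.

**Lemma 2.** *If $(v,a)\in K_{i-1}$, $(v,b)\in K_{i+1}$ and $b\le(1+2/I)a$, then $(v,2ab/(a+b))\in K_i$.*

*Proof.* Use Lemma 1 with $\alpha=\rho_{i-1}/a$ and $\beta=\rho_{i+1}/b$.

Under the RUP law $\alpha<\beta$. The interpolant reaches $y^{(i)}$ at $\rho_i/\sqrt{ab}$, and $\sqrt{ab}\ge2ab/(a+b)$.

Under the S-shape law put $m=I+1-i\le I$. Then
$$y^{(i-1)}/\alpha=(m+2)a\ge mb=y^{(i+1)}/\beta,$$
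which also gives $\alpha<\beta$. With $\lambda=(m+1)/(2m)$ we have $\lambda\rho_{i-1}=(1-\lambda)\rho_{i+1}=\rho_i/2$. So the interpolant reaches $y^{(i)}$ at $\lambda\alpha+(1-\lambda)\beta=\rho_i(1/a+1/b)/2$. ∎

A function is *sublinear* if it is convex and positively homogeneous of degree one.

**Lemma 3.** *Let $h_0,\dots,h_I$ be sublinear and $\Lambda$-Lipschitz on $\mathbb R^d$, with*
$$2h_i\le h_{i-1}+h_{i+1}\qquad(0<i<I).\tag{1}$$
*There is $\eta_0>0$, depending only on $\Lambda$ and $I$, with the following property. For $0<\eta\le\eta_0$, some $g\in\mathcal G$ satisfies*
$$r(x,y^{(i)})=r_i(x):=\frac{\rho_i}{\ell(x)-\eta h_i(x)}$$
*and is interpolated between these levels. Moreover, $g$ is a pointwise limit of members of $\mathcal G^\circ$.*

*Proof.* On the orthant, $P_i=\ell-\eta h_i$ equals $(1+O(\eta))\ell$. For small $\eta$ the $P_i$ are therefore distance functions, and $r_0<\dots<r_I$.

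By (1), $P_i$ is at least the arithmetic mean of $P_{i-1}$ and $P_{i+1}$, and hence at least their geometric and harmonic means. By the computation in Lemma 2, $r_i$ is convex in $y^{(i)}$ under the S-shape law, and $\log r_i$ is convex in $\log y^{(i)}$ under the RUP law.

Interpolate the $r_i$. Continue by $r_0(y/y^{(0)})^{1/2}$ below $y^{(0)}$ and by $r_I(y/y^{(I)})^3$ above $y^{(I)}$. Under the RUP law the logarithmic slopes are $1/2$, then $1+O(\eta)$, then $3$. Under the S-shape law the slope rises at $y^{(I)}$ from $(1+O(\eta))/\ell$ to $(3/2+O(\eta))/\ell$. So $r$ is concave below $y^{(0)}$ and convex above it. In both cases $g\in\mathcal G$.

For the approximation, first replace $h_i(x)$ by $\mathbb E\,h_i(Ax)$, where the random matrix $A$ has a smooth density supported within $\delta$ of the identity. The new functions are sublinear, $2\Lambda$-Lipschitz and smooth away from $0$, and they satisfy (1). Build $r$ from them as above. With $Z$ standard normal, put
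$$r^\delta(x,y)=\mathbb E\,r(x,ye^{\delta Z})\quad\text{(S-shape)},\qquad \log r^\delta(x,y)=\mathbb E\log r(x,ye^{\delta Z})\quad\text{(RUP)}.$$
Each $1/r^\delta(\cdot,y)$ is a multiple of a harmonic or geometric mean of the $P_i$, so it is a distance function. The resulting $g^\delta$ is smooth and converges pointwise to $g$ as $\delta\to0$.

Both $y\,\partial_y\log r^\delta$ and $-\ell\,\partial_{x_k}\log r^\delta$ lie between positive constants. Hence the marginal products are positive and of order $g^\delta/\ell$. This ratio is bounded, because $\ell r^\delta$ is of order $\max(y^{1/2},y^3)$.

Strictness under the RUP law is immediate. Under the S-shape law, let $\nu$ be the second derivative of $r(x,\cdot)$, viewed as a measure. It is negative below $y^{(0)}$, and nonnegative and nonzero above $y^{(0)}$. With $n_\delta$ the $N(0,\delta^2)$ density,
$$\partial_y^2r^\delta(x,y)=\int k(y,s)\,\nu(ds),\qquad k(y,s)=sy^{-2}n_\delta(\log(s/y)).$$
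For each $s$, the ratio $k(y,s)/k(y,y^{(0)})$ is a positive multiple of $y^{\delta^{-2}\log(s/y^{(0)})}$. So $\partial_y^2r^\delta/k(y,y^{(0)})$ increases strictly from $-\infty$ to $\infty$. Thus $g^\delta\in\mathcal G^\circ$. ∎

Given the $h_i$ and $\eta$, *the observation at level $i$ in direction $v$* means the input $r_i(v)v$ with output $y^{(i)}$. The function of Lemma 3 fits it. Any member of $\overline{\mathcal G}$ that envelops it has $(v,\ell(v)-\eta h_i(v))\in K_i$.

## B Technical proofs

### B.1 Proof of Theorem 1

*Sufficiency.* Interpolate an admissible sector system. Under the S-shape law, include the origin, and continue above the top level by
$$r_I\Big(1+\frac{y-y^{(I)}}{y^{(I)}-y^{(I-1)}}\Big),$$
whose slope is at least $\sigma_I$. Under the RUP law, the logarithmic slopes are positive, continuous in $\theta$, and constant on the two end sectors. They therefore lie in $[\beta,1/\beta]$ for some $\beta>0$. Continue by the power $\beta$ below the lowest level and $1/\beta$ above the highest. In both cases Section 2 gives a member of $\mathcal G$.

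*Necessity.* Let $g\in\mathcal G$. Take its distinct fitted values as levels, and put $D_i(\theta)=D((\theta,1-\theta),y^{(i)})$. This system is admissible, since the consecutive chord slopes of a concave-then-convex function first fall and then rise. We simplify the system without changing it at the observed input mixes.

We use a gluing rule: replacing a concave function on an interval by a smaller concave function with the same end values preserves concavity.

Below the smallest observed mix $\theta_1$, replace $D_i$ by $\theta D_i(\theta_1)/\theta_1$. Concavity is preserved, and all $r_i$ there are a common multiple of their values at $\theta_1$. Treat the other end symmetrically. It remains to treat an interval $J$ between adjacent observed mixes. We begin with the S-shape law.

*Step 1: locating the inflection.* The sets
$$U_k=\{\theta\in J:\sigma_1\ge\dots\ge\sigma_k\}$$
are closed and nested, and $U_1=J$. Let $J_k$ be the convex hull of $U_k$, and let $J_{I+1}=\emptyset$. The closures of the nondegenerate components of the sets $J_k\setminus J_{k+1}$ divide $J$ into at most $2I-1$ intervals.

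Fix one of them, $[a,b]$, with its index $k$. Both endpoints lie in $U_k$. If $k<I$, its interior avoids $U_{k+1}$. Admissibility and continuity then give
$$\sigma_k\le\dots\le\sigma_I\quad\text{on }[a,b].\tag{2}$$

*Step 2: the lower isoquants.* Let $\bar D_i\le D_i$ be the chord of $D_i$ over $[a,b]$. Replace $D_i$ by $\bar D_i$ for $i\le k$. At each $\theta$, the value $1/\bar D_i$ is a weighted harmonic mean of $r_i(a)$ and $r_i(b)$, with weights independent of $i$. This mean is concave and increasing in its arguments, and $a,b\in U_k$. Hence the new slopes satisfy $\sigma_1\ge\dots\ge\sigma_k>0$.

*Step 3: the upper isoquants.* Let $\mathcal D$ be the family of tuples $(E_k,\dots,E_I)$ of concave functions on $[a,b]$ such that:

- $E_k=\bar D_k$;
- $E_i=D_i$ at $a$ and $b$;
- $1/E_i(\theta)$ is convex in $y^{(i)}$ for each $\theta$.

Every member has $E_i\ge\bar D_i>0$. By (2), for small $\delta>0$ the family contains
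$$\tilde E_i=\min\Big\{D_i,\ \frac{\bar D_k}{1+\delta(y^{(i)}-y^{(k)})}\Big\}.$$
Infima of concave functions are concave, and suprema of convex sequences are convex. So the pointwise infimum $(D_i^*)$ of $\mathcal D$ belongs to $\mathcal D$. Since $\bar D_i\le D_i^*\le\tilde E_i\le D_i$, each $D_i^*$ is continuous and the gluing rule applies.

Replace $D_i$ by $D_i^*$ for $i>k$. Because $D^*_{k+1}\le\tilde E_{k+1}<\bar D_k$, the new slopes satisfy $0<\sigma_{k+1}\le\dots\le\sigma_I$. Together with Step 2 this gives admissibility, whichever of $\sigma_k$ and $\sigma_{k+1}$ is larger.

*Step 4: the form of the minimal tuple.* Lowering $D_I^*$ to its chord keeps the tuple in $\mathcal D$, so $D_I^*$ is affine.

For $k<i<I$, let $1/H_i$ be the value at $y^{(i)}$ of the interpolant between $1/D^*_{i-1}$ and $1/D^*_{i+1}$. Then $H_i$ is concave and continuous, and $H_i\le D_i^*$. Replacing $D_i^*$ by any concave function between $H_i$ and $D_i^*$ with the same end values keeps the tuple in $\mathcal D$. Indeed, raising $1/D_i^*$ only relaxes the convexity conditions at the adjacent levels.

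Two such replacements are available. Between two points where $D_i^*=H_i$, we may use $H_i$. Near an interior point where $D_i^*>H_i$, we may use a short chord. By minimality, $\{D_i^*=H_i\}$ is an interval or empty, and $D_i^*$ is affine on each component of its complement.

Cut $[a,b]$ at the ends of these contact intervals. This gives at most $2I-1$ sectors. In each, every level is straight or is interpolated between its two neighbors, and hence between the nearest straight levels. The total number of sectors is at most $(n-1)(2n-1)^2+2\le4n^3$.

Under the RUP law, skip Step 1 and take $[a,b]=J$ and $k=1$. Use convexity of $-\log E_i$ in $\log y^{(i)}$ to define $\mathcal D$, and take $\tilde E_i=\min\{D_i,\bar D_1(y^{(1)}/y^{(i)})^\delta\}$. The rest of the argument is unchanged.

*Representation.* A sector system of bounded size is specified by finitely many discrete choices and finitely many real parameters. Admissibility and the fitting conditions are quantified statements about these parameters. They involve only rational functions under the S-shape law, and also exponentials and logarithms under the RUP law. Apply (T) or (W). Under the S-shape law, (T) applies equally to the statements defining the least squares value and its minimizers. ∎

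### B.2 Proof of Theorem 2

Take $I=3$. Choose a basis of $\mathbb R^d$ whose first three vectors satisfy $\ell(b_1)=\ell(b_2)=1$ and $\ell(b_3)=0$, with $b_1\pm b_3$ and $b_2\pm b_3$ strictly positive. Write $(u_1,u_2,z)$ for $u_1b_1+u_2b_2+zb_3$. All directions used below are strictly positive vectors. The functions $h_i$ ignore any further coordinates.

*Step 1: a family of technologies.* For $t\in\{1,\frac12,\frac14,\dots\}$ define
$$\varphi_t(m,z)=\max_{\tau\in\{1,\frac12,\dots,t\}}\frac{3\tau z-\tau^2m}{2},\qquad h_1=\varphi_t(u_1,z),\qquad h_2=\varphi_t(u_2,z),$$
$$h_0=\max\Big\{|u_1-2u_2|,\frac{3z-2u_1+u_2}2\Big\},\qquad h_3=\max\Big\{|u_2-2u_1|,\frac{3z-2u_2+u_1}2\Big\}.$$
These functions are sublinear and Lipschitz uniformly in $t$. The identities
$$3z-u_1=\frac{3z-u_2}2+\frac{3z-2u_1+u_2}2,$$
$$3\tau z-\tau^2u_1=\frac{3(2\tau)z-(2\tau)^2u_2}2+\tau^2(2u_2-u_1),$$
used for $\tau=1$ and $\tau\le\frac12$ respectively, give $2h_1\le h_0+h_2$. By symmetry, (1) holds. For small $\eta$, Lemma 3 gives $g_t\in\mathcal G$. All $O(\eta)$ terms below have constants depending only on the basis.

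*Step 2: the design.* Put $v_1=(0,3,-1)$ and $v_2=(1,2,0)$. Take the following eight observations, which do not depend on $t$.

| Level $i$ | Directions $v$ | Values $h_i(v)$ |
|---|---|---|
| 0 | $(2,1,0)$, $(2,1,1)$, $v_1$ | $0,\ 0,\ 6$ |
| 1 | $(0,1,0)$, $(1,2,1)$ | $0,\ 1$ |
| 2 | $(1,0,0)$ | $0$ |
| 3 | $v_2$, $(1,2,1)$ | $0,\ 0$ |

Add $X_9=\rho_1v_1/3$ and $X_{10}=\rho_1v_2/3$, with outputs $y^{(1)}+\kappa p$ and $y^{(1)}+\kappa q$, where $\kappa=\rho_1\eta/3$. Call $(p,q)$ *feasible* if the resulting output vector lies in the closure of the set of fitted values.

Measure the radius along a ray by $\ell$. The reference points $(\rho_i,y^{(i)})$ lie on a line of slope one. An interpolant between points within $O(\eta)$ of two distinct reference points therefore has slope $1+O(\eta)$ throughout. Under the S-shape law such points also meet the extra condition of Lemma 1, because $y^{(i)}/\rho_i$ is strictly decreasing.

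*Step 3: feasible pairs.* We have $h_1(v_1)=-3t/2$ and $h_1(v_2)=-t^2/2$. On the two rays, $g_t$ therefore reaches $y^{(1)}$ at the radii
$$\rho_1-(1+O(\eta))\,\kappa\,\frac{3t}2\qquad\text{and}\qquad\rho_1-(1+O(\eta))\,\kappa\,\frac{t^2}2.$$
Hence there are feasible pairs $(p_t,q_t)$ with
$$p_t=(1+O(\eta))\,\frac{3t}2,\qquad q_t=(1+O(\eta))\,\frac29\,p_t^2.\tag{3}$$
By Lemma 3 they remain feasible for $\mathcal G^\circ$.

*Step 4: infinitely many restrictions.* Let $(p,q)$ be feasible, and let $g\in\overline{\mathcal G}$ fit the sample. Write $f_i(v)\le e$ as shorthand for $(v,\ell(v)-\eta e)\in K_i$. At a fixed level, such statements can be added and multiplied by positive scalars. The data give $f_0(2,1,z)\le0$ and $f_3(1,2,z)\le0$ for $0\le z\le1$.

For $0<e\le1$ put $e'=3e/(12-2\eta e)$. The harmonic mean of $3$ and $3-\eta e$ is $3-2\eta e'$. For $0\le z\le1$ we obtain
$$f_1(1,2,z)\le e\ \Rightarrow\ f_2(1,2,z)\le2e'\ \Rightarrow\ f_2(2,1,z/2)\le e',$$
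$$f_2(2,1,z)\le e\ \Rightarrow\ f_1(2,1,z)\le2e'\ \Rightarrow\ f_1(1,2,z/2)\le e'.$$
In each line the first implication is Lemma 2. The second adds $3(1,0,0)$ or $3(0,1,0)$ and halves.

Start from $f_1(1,2,1)\le e_0=1$ and set $e_{k+1}=e_k'$. Then $1/e_{k+1}=4/e_k-2\eta/3$, so $e_k\le4^{-k}/(1-2\eta/9)$. For odd $k$, the middle statement of the second line reads $f_1(2,1,2^{-k})\le2e_{k+1}$. Halving gives
$$f_1(1,\tfrac12,s)\le(1+O(\eta))s^2\qquad\text{for }s\in\{\tfrac14,\tfrac1{16},\tfrac1{64},\dots\}.\tag{4}$$

Suppose that $p=2s$ for such an $s$. Apply Lemma 1 to $X_9$ and the level-0 observation in direction $v_1$. It shows that $g\ge y^{(1)}$ at radius $\rho_1-(1-O(\eta))\kappa p$ on this ray. Thus $f_1(v_1)\le-(1-O(\eta))\,2s$. Combining this with (4) and
$$v_2=(1,\tfrac12,s)+sv_1+(\tfrac32-3s)(0,1,0)$$
gives $f_1(v_2)\le-(1-O(\eta))s^2$. Apply Lemma 1 again, to this bound and the level-3 observation in direction $v_2$. We obtain
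$$q\ge(1-O(\eta))\,s^2=(1-O(\eta))\,\frac{p^2}4.\tag{5}$$

*Step 5: conclusion.* Note that $2/9<0.24<1/4$. Fix a sufficiently small $\eta$, and consider
$$\{p>0:\ (p,q)\text{ is feasible for some }q\le0.24\,p^2\}.$$
By (3), this set contains a sequence tending to $0$. By (5), it omits $2\cdot4^{-k}$ for every $k\ge1$. It is therefore not a finite union of points and intervals. Closure can be expressed with quantifiers, so (W) shows that neither the set of fitted values nor its closure is finitely represented. ∎

### B.3 Proof of Theorem 3

*Step 1: an undecidable question about matrices.* Let
$$A=\begin{pmatrix}1&4\\0&1\end{pmatrix},\qquad B=\begin{pmatrix}1&0\\4&1\end{pmatrix},\qquad e=\binom11,\qquad Q(s,t)=(s-2t)(2s-t).$$
A nonzero power of $A$ maps $\{|s|\le|t|\}$ into $\{|s|\ge3|t|\}$. A nonzero power of $B$ maps $\{|t|\le|s|\}$ into $\{|t|\ge3|s|\}$. So every nonempty reduced word in $A,B$ maps $e$ to a nonzero integer vector in one of the two image regions, where $Q>0$. Hence $A$ and $B$ generate a free group $F$, and
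$$Q(e)=-1,\qquad Q(ue)\ge1\quad\text{for }u\in F\setminus\{1\}.\tag{6}$$

There is a finitely presented group with unsolvable word problem (Novikov, 1955; Boone, 1959). It embeds in a finitely presented group with two generators (Higman, Neumann and Neumann, 1949). We may therefore fix $w_1,\dots,w_p\in F$, with normal closure $N$, such that no algorithm decides whether a given $w\in F$ belongs to $N$.

Following Mihailova (1958), let $H=\{(u,v)\in F\times F:uN=vN\}$. This group is generated by $(A,A)$, $(B,B)$ and $(1,w_1),\dots,(1,w_p)$, because these generate both the diagonal and $\{1\}\times N$. Call the generators $\gamma_1,\dots,\gamma_m$.

Let $E\cong\mathbb R^6$ be the space of pairs of symmetric $2\times2$ matrices. The group $F\times F$ acts linearly on $E$ by $(u,v)(S,S')=(uSu^\top,vS'v^\top)$. Let $\psi$ be the linear functional on $E$ with $\psi(aa^\top,bb^\top)=-Q(a)-Q(b)$. For $w\in F$, put $z_w=(ee^\top,(we)(we)^\top)$. Then
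$$\psi((u,v)z_w)=-Q(ue)-Q(vwe).$$
By (6), this is positive exactly when $(u,v)=(1,w^{-1})$. Therefore
$$\psi(\gamma z_w)>0\text{ for some }\gamma\in H\quad\Longleftrightarrow\quad w\in N.\tag{7}$$

*Step 2: the function $g_0$.* Put $I=2m+2$. Let $M_1,\dots,M_{I-1}$ be the operators on $E$ given by
$$\gamma_1,\ \gamma_1^{-1},\ \dots,\ \gamma_m,\ \gamma_m^{-1},\ \mathrm{id}.$$
Let $z_*=(ee^\top,ee^\top)$, so that $\psi(z_*)=2$. Choose a rational $\mu>0$ with $\mu\|M_i\|\,\|\psi\|\,\|z_*\|\le1$ for all $i$. In particular $\mu\|M_i\|\le\frac12$ and $\mu\le\frac12$. With $|\gamma|$ denoting word length in $H$, define
$$\varphi(z)=\max\Big\{0,\ \sup_{\gamma\in H}\mu^{|\gamma|}\psi(\gamma z)\Big\}.$$
This function is finite and sublinear. It equals $\psi$ near $z_*$, because the terms with $\gamma\ne1$ are at most $\|z\|/\|z_*\|$. Multiplication by a generator increases word length by at most one, so
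$$\varphi(M_iz)\le\varphi(z)/\mu.\tag{8}$$

Let $c=(1/d,\dots,1/d)$ and $W=\ker\ell$. Since $\dim W\ge12$, there are rational linear maps $L_0,L_1:\mathbb R^d\to E$ that vanish at $c$ and for which $(L_0,L_1):W\to E^2$ is onto. Define $L_2,\dots,L_I$ recursively by
$$L_i=\frac\mu2\,(L_{i-1}+M_iL_{i+1})\qquad(0<i<I).\tag{9}$$
Both $(L_i,L_{i+1})$ and $(L_{i-1},L_{i+1})$ arise from $(L_{i-1},L_i)$ through invertible maps of $E^2$. By induction, all these pairs map $W$ onto $E^2$.

Put $h_i=\varphi\circ L_i$. By (8), (9) and $\varphi\ge0$,
$$2h_i\le\mu h_{i-1}+h_{i+1}\le h_{i-1}+h_{i+1}.$$
Fix a small rational $\eta$, and let $g_0$ be the function given by Lemma 3.

*Step 3: the sample.* The sample $\mathcal S$ has two parts.

(a) For each $i=0,\dots,I$, take the observations at level $i$ in the directions $c\pm b$. Here $b$ runs over a rational basis of $W\cap\ker L_i$, short enough for the directions to be strictly positive. In these directions $h_i=0$.

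(b) Choose a strictly positive rational $v_*\in c+W$ such that $L_1v_*$ is a positive multiple of $z_*$. Take the observations at level 1 in the directions $v_*$ and $v_*\pm b$. Here $b$ runs over a rational basis of $W$, short enough that the directions are strictly positive and $h_1=\psi\circ L_1$ at each of them. The observation in direction $v_*$ is $(X_*,y_*)$.

Given $w\in F$, compute a rational $\xi_w\in W$ such that $c+\xi_w$ is strictly positive and $L_0\xi_w$ is a positive multiple of $z_w$. The additional observation is
$$o_w=\big(\rho_0(c+\xi_w),\ y^{(0)}\big).$$

*Step 4: if $w\notin N$, the first alternative holds.* By (7), $\varphi(z_w)=0$, so $h_0(c+\xi_w)=0$. Thus $g_0$ fits $o_w$ as well as $\mathcal S$. By Lemma 3, the least squares value over $\mathcal G^\circ$ is zero.

*Step 5: if $w\in N$, the second alternative holds.* It suffices to show that every $g\in\overline{\mathcal G}$ enveloping $\mathcal S\cup\{o_w\}$ has $g(X_*)>y_*$. For such a $g$, define
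$$Z_i=\{\xi\in W:(c+\xi,1)\in K_i\},\qquad T_i=\bigcup_{t>0}tZ_i,\qquad C_i=L_iT_i.$$
Each $Z_i$ is convex. By (a), it contains a neighborhood of $0$ in $W\cap\ker L_i$. Hence $T_i$ and $C_i$ are convex cones containing $0$, and
$$T_i=\{\xi\in W:L_i\xi\in C_i\}.$$

Lemma 2 gives $Z_{i-1}\cap Z_{i+1}\subset Z_i$. Small positive multiples of a vector in $T_{i-1}\cap T_{i+1}$ lie in both $Z_{i-1}$ and $Z_{i+1}$. Therefore $T_{i-1}\cap T_{i+1}\subset T_i$.

Given $z\in C_{i-1}$ and $z'\in C_{i+1}$, surjectivity provides $\xi\in W$ with $L_{i-1}\xi=z$ and $L_{i+1}\xi=z'$. Then $\xi\in T_i$, and (9) gives
$$C_{i-1}+M_iC_{i+1}\subset C_i\qquad(0<i<I).\tag{10}$$
In particular $C_0\subset C_1\subset\dots\subset C_{2m+1}$. For $1\le k\le m$, (10) also gives
$$C_{2k-1}\supset\gamma_kC_{2k}\supset\gamma_k\gamma_k^{-1}C_{2k+1}=C_{2k+1}.$$
So $C_1=\dots=C_{2m+1}$, and by (10) this cone is invariant under $H$. It contains $z_w$, because $o_w$ puts $\xi_w$ in $Z_0$. By (7), there is therefore $\xi\in Z_1$ with $\psi(L_1\xi)>0$.

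Consider the linear function $P=\ell-\eta\,\psi\circ L_1$. We have $(c+\xi,1)\in K_1$ and $P(c+\xi)<1$. By (b), the cone $K_1$ contains $(v,P(v))$ for all $v$ in a neighborhood of $v_*$ in $\mathbb R^d$. Take $v=v_*-t(c+\xi)$ with $t>0$ small, and add $t(c+\xi,1)$. This gives $(v_*,a)\in K_1$ with
$$a=P(v_*)+t\,(1-P(c+\xi))>P(v_*).$$
Hence $g(\alpha X_*)\ge y^{(1)}$ for some $\alpha<1$.

For large $\beta$, the vector $\beta X_*$ dominates an input observed at level 2, so $g(\beta X_*)\ge y^{(2)}$. Also $y^{(1)}/\alpha\ge y^{(2)}/\beta$ for large $\beta$. Lemma 1 now gives $g(X_*)>y^{(1)}=y_*$.

Finally, enumerate the words $w$. Deciding between the two alternatives would decide membership in $N$, which is impossible. ∎

### B.4 Proof of Theorem 4

Let $g\in\mathcal G$ envelop the sample, and write $D_i=D(\cdot,y^{(i)})$. These distance functions satisfy $D_i\ge D_{i+1}$ and $D_i\ge\sqrt{D_{i-1}D_{i+1}}$. Also $D_i(X_j)\ge1$ whenever $y_j\ge y^{(i)}$.

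Initially $u_i\le D_i$ on $\Theta$. Whenever this holds, superadditivity gives $U_i\le D_i$ everywhere, so each update preserves it. The same argument, with $R\min_kx_k$ in place of every $D_i$, shows that
$$R^{-1}\min_k\theta_k\le u_i(\theta)\le R\min_k\theta_k$$
throughout. Thus each variable is raised at most $2\delta^{-1}\log R$ times. Since $|\Theta|\le n+(1+2\delta^{-1}\log R)^d$, the bound on the linear programs follows.

The map $T$ is homogeneous and coordinatewise concave. It satisfies $Tx\le x$ and fixes every $X_j$. So each $\hat D_i$ is a distance function. For every $x$ there are $\theta\in\Theta$ and $\lambda>0$ with $\lambda\theta\le Tx\le e^\delta\lambda\theta$. At termination, therefore,
$$\lambda u_i(\theta)\le U_i(Tx)\le e^{2\delta}\lambda u_i(\theta)\qquad\text{for all }i.$$
By the stopping rule, the numbers $a_i=\log U_i(Tx)$ satisfy
$$a_{i+1}-a_i\le3\delta,\qquad\tfrac12(a_{i-1}+a_{i+1})-a_i\le3\delta.$$
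Adding $4\delta(I^2-i^2)$ makes this sequence concave, with decrements of at least $\delta$. The decrements are at most $2\log R+\varepsilon$, because $U_i(Tx)/\min_kx_k\in[1/R,R]$.

Put $\Delta=\log(y^{(1)}/y^{(0)})\le\varepsilon$ and
$$\beta=\min\Big\{\frac12,\ \frac\delta\Delta,\ \frac{\Delta}{2\log R+\varepsilon}\Big\}.$$
Then $\log r$ is strictly increasing and convex in $\log y$ on all of $(0,\infty)$. Hence $\hat g\in\mathcal G$.

If $y_j\ge y^{(i)}$, then $\hat D_i(X_j)\ge1$. This gives the lower bound on $\hat g(X_j)$.

Finally, $\hat D_i\le e^\varepsilon D_i$. Since $\log D(x,y)$ is concave in $\log y$, the interpolated functions satisfy $\hat D(x,y)\le e^\varepsilon D(x,y)$ for all $y\in[y_{\min},y_{\max}]$. For such $y$, the inequality $\hat g(x)\ge y$ implies $g(e^\varepsilon x)\ge y$. Take $y=\min\{\hat g(x),y_{\max}\}$. ∎

## References

Afriat, S. N. (1972). Efficiency estimation of production functions. *International Economic Review* 13, 568–598.

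Angulo, P., D. Faraco and C. García-Gutiérrez (2018). Exact computation of the 2+1 convex hull of a finite set. arXiv:1806.08447.

Aumann, R. J. and S. Hart (1986). Bi-convexity and bi-martingales. *Israel Journal of Mathematics* 54, 159–180.

Banker, R. D., A. Charnes and W. W. Cooper (1984). Some models for estimating technical and scale inefficiencies in data envelopment analysis. *Management Science* 30, 1078–1092.

Blondel, V. D. and V. Canterini (2003). Undecidable problems for probabilistic automata of fixed dimension. *Theory of Computing Systems* 36, 231–245.

Boone, W. W. (1959). The word problem. *Annals of Mathematics* 70, 207–265.

Brown, D. J. and R. L. Matzkin (1996). Testable restrictions on the equilibrium manifold. *Econometrica* 64, 1249–1262.

Echenique, F. (2014). Testing for separability is hard. arXiv:1401.4499.

Feng, O. Y., Y. Chen, Q. Han, R. J. Carroll and R. J. Samworth (2022). Nonparametric, tuning-free estimation of S-shaped functions. *Journal of the Royal Statistical Society, Series B* 84. arXiv:2107.07257.

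Førsund, F. R. and L. Hjalmarsson (2004). Are all scales optimal in DEA? Theory and empirical evidence. *Journal of Productivity Analysis* 21, 25–48.

Higman, G., B. H. Neumann and H. Neumann (1949). Embedding theorems for groups. *Journal of the London Mathematical Society* 24, 247–254.

Kuosmanen, T. (2008). Representation theorem for convex nonparametric least squares. *Econometrics Journal* 11, 308–325.

Kuosmanen, T., J. F. Monge, J. L. Ruiz and X. Zhou (2026). Piece-wise linear isotonic regression. arXiv:2605.14943.

Li, S. K., C. K. Tsang, S. K. Lee and X. He (2025). Regular variable returns to scale production frontier and efficiency measurement. *Operations Research* 73, 2830–2848.

Matoušek, J. and P. Plecháč (1998). On functional separately convex hulls. *Discrete & Computational Geometry* 19, 105–130.

Meroni, C. and B. Raiţă (2025). Semialgebraic rank-one convex hulls: 2×2 triangular matrices and beyond. arXiv:2509.07541.

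Mihailova, K. A. (1958). The occurrence problem for direct products of groups. *Doklady Akademii Nauk SSSR* 119, 1103–1105.

Mukherjee, S., R. K. Patra, A. L. Johnson and H. Morita (2024). Least squares estimation of a quasiconvex regression function. *Journal of the Royal Statistical Society, Series B* 86. arXiv:2003.04433.

Novikov, P. S. (1955). On the algorithmic unsolvability of the word problem in group theory. *Trudy Matematicheskogo Instituta imeni V. A. Steklova* 44.

Olesen, O. B. and J. Ruggiero (2014). Maintaining the Regular Ultra Passum Law in data envelopment analysis. *European Journal of Operational Research* 235, 798–809.

Tarski, A. (1951). *A Decision Method for Elementary Algebra and Geometry*. University of California Press.

Varian, H. R. (1984). The nonparametric approach to production analysis. *Econometrica* 52, 579–597.

Wilkie, A. J. (1996). Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *Journal of the American Mathematical Society* 9, 1051–1094.

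Yagi, D., Y. Chen, A. L. Johnson and H. Morita (2019). An axiomatic nonparametric production function estimator: Modeling production in Japan's cardboard industry. arXiv:1906.08359.
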